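\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,braket,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem*{restated}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\alg}[1]{\textup{\textsf{#1}}}

\title{Optimal norm-dependent quantum testers for tolerant closeness of probability distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tolerant $\ell^2$-closeness testing asks whether two unknown distributions satisfy $\|p-q\|_2\le(1-\nu)\eps$ or $\|p-q\|_2\ge\eps$. Luo, Wang and Li (2024) solved it with $O(1/(\nu\eps))$ quantum queries and asked whether the cost can be made to depend on $\|p\|_2$ and $\|q\|_2$. We show that for distributions of $\ell^2$-norm at most $b$ the quantum query complexity is
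\[
\Theta\left(\frac{\sqrt b}{\nu\eps}+\min\left\{\frac1{\sqrt\nu\,\eps},\ \Big(\frac{b}{\nu\eps^2}\Big)^{2/3}\right\}\right).
\]
\begin{itemize}
\item The \textit{upper bound} holds for every $b\ge\eps$. Only one of the two norms has to be small, and the tester is not told $b$. Its cost never exceeds $O(1/(\nu\eps))$.
\item The \textit{lower bound} holds whenever $\eps\le b/300$ and the sample space has at least $4/b^2$ elements, even if $q$ is known.
\end{itemize}
A key step turns $\|p-q\|_2^2$ into a global phase by alternating four coherent mean estimations with four Fourier transforms. As a by-product of the lower bound, $k$-wise uniformity testing needs $\Omega(n^{(k-1)/2}/\eps)$ queries at high precision.
\end{abstract}

\section{Introduction}

Testing closeness in $\ell^2$-distance is a basic step in many distribution testers. Classically it takes $\Theta(b/\eps^2)$ samples, where $b$ bounds the $\ell^2$-norms of the two distributions~\cite{CDVV}. The factor $b$ can be as small as $1/\sqrt n$ on a sample space of size $n$, and the reductions of Diakonikolas and Kane~\cite{DK} obtain optimal testers for other properties by making it small.

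The known quantum bounds have no such factor. Gily\'en and Li~\cite{GL} gave a tester with $\widetilde O(1/\eps)$ queries. Luo, Wang and Li~\cite[Theorem 1]{LWL} removed the logarithms, and obtained $O(1/(\nu\eps))$ for the tolerant problem with relative gap $\nu$. When $b=\Theta(\eps)$, this is no better than classical sampling. They left the dependence on the norms as an open problem. In this article we solve it, up to constant factors, jointly in $b$, $\nu$ and $\eps$.

\subsection{Query-Access Model and Problem Formulations}

We work in the model of~\cite{GL,LWL}.

\begin{definition}[Purified Quantum Query-Access]
An oracle for a distribution $p$ on a finite set $\Sigma$ is a unitary $U_p$ such that
\[
U_p\ket0_A\ket0_B=\sum_{i\in\Sigma}\sqrt{p_i}\ket{\phi_i}_A\ket i_B
\]
for some orthonormal states $\ket{\phi_i}$. A query is one use of $U_p$ or $U_p^\dagger$, possibly controlled.
\end{definition}

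An algorithm must work for all oracles, whatever the dimension of $A$. Orthonormality is no restriction, because it can be enforced by copying the label $i$ into $A$.

\begin{problem}[Tolerant $\ell^\alpha$-Closeness Testing]
Let $\nu\in(0,1]$ and $\eps\in(0,1)$. Given oracles for distributions $p,q$ on $[n]$, output \textbf{CLOSE} if $\|p-q\|_\alpha\le(1-\nu)\eps$ and \textbf{FAR} if $\|p-q\|_\alpha\ge\eps$, with probability at least $2/3$. The case $\nu=1$ is called $\ell^\alpha$-closeness testing.
\end{problem}

A distribution on $\{0,1\}^n$ is \emph{$k$-wise uniform} if all its marginals on $k$ coordinates are uniform.

\begin{problem}[$k$-Wise Uniformity Testing]
Given an oracle for $p$ on $\{0,1\}^n$, decide with probability at least $2/3$ whether $p$ is $k$-wise uniform or has total variation distance at least $\eps$ from every $k$-wise uniform distribution.
\end{problem}

\subsection{Contributions}

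Our results are expressed through the function
\[
Q(b,\nu,\eps)=\frac{\sqrt b}{\nu\eps}+\min\left\{\frac1{\sqrt\nu\,\eps},\ \Big(\frac{b}{\nu\eps^2}\Big)^{2/3}\right\}.
\]
It is increasing in $b$, and it is at most $2/(\nu\eps)$ for $b\le1$.

\begin{theorem}[Norm-Dependent Tolerant $\ell^2$-Closeness Tester]\label{thm:upper}
There is a quantum tester for tolerant $\ell^2$-closeness testing that, with probability at least $0.9$, gives the correct answer after $O(Q(b,\nu,\eps))$ queries, where
\[
b=\max\big\{\eps,\ \min\{\|p\|_2,\|q\|_2\}\big\}.
\]
The tester is not given $b$, and it always stops after $O(1/(\nu\eps))$ queries.
\end{theorem}

Theorem~\ref{thm:upper} makes no assumption on the input, so it contains \cite[Theorem 1]{LWL}. If an upper bound on $b$ is known, cutting the computation off gives the corresponding worst-case query bound.

Each of the three expressions in $Q$ determines its order somewhere. For $\nu\le b$ the order is $\sqrt b/(\nu\eps)$, which saves a factor of up to $n^{1/4}$ over~\cite{LWL}. For $\nu\ge b$ and $\nu\eps^2\le b^4$ it is $1/(\sqrt\nu\,\eps)$, a quadratic improvement in $\nu$. For constant $\nu$ and $\eps\ge b^2$ it is $b^{2/3}/\eps^{4/3}$, which can be as small as $\eps^{-2/3}$.

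\begin{corollary}[$\ell^2$- and $\ell^1$-Closeness Testers]\label{cor:plain}
Suppose that $\min\{\|p\|_2,\|q\|_2\}\le b\le1$. Then $\ell^2$-closeness testing with $\eps\le b$ takes $O(\min\{1/\eps,\ b^{2/3}/\eps^{4/3}\})$ queries, and $\ell^1$-closeness testing takes $O(\min\{\sqrt n/\eps,\ (bn)^{2/3}/\eps^{4/3}\})$ queries.
\end{corollary}

\begin{proof}
For $\nu=1$ and $\eps\le b\le1$, the first term of $Q$ is at most the second. For the $\ell^1$ bound, replace $\eps$ by $\eps/\sqrt n$, using $\|p-q\|_2\ge\|p-q\|_1/\sqrt n$ and $b\ge1/\sqrt n$.
\end{proof}

The bound of Theorem~\ref{thm:upper} is optimal in all three parameters. Table~\ref{tab} compares it with earlier results.

\begin{theorem}[Lower Bound for Tolerant $\ell^2$-Closeness Testing]\label{thm:lower}
Let $b,\nu\in(0,1]$, $0<\eps\le b/300$ and $n\ge4/b^2$. Tolerant $\ell^2$-closeness testing requires $\Omega(Q(b,\nu,\eps))$ queries, even if $q$ is known and $\|p\|_2,\|q\|_2\le b$ is promised.
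\end{theorem}

\begin{table}[htbp]
\renewcommand\arraystretch{1.5}
\centering
\caption{Complexity of $\ell^2$-closeness testing when $\|p\|_2,\|q\|_2\le b$.}\label{tab}
\begin{tabular}{cccc}
\toprule
Type & Reference & $\nu=1$ & General $\nu$\\
\midrule
Classical & Chan \textit{et al.}~\cite{CDVV} & $\Theta(b/\eps^2)$ & /\\
\midrule
Quantum & Luo \textit{et al.}~\cite{LWL} & $O(1/\eps)$ & $O(1/(\nu\eps))$\\
Quantum & This work & $\Theta(\min\{1/\eps,\ b^{2/3}/\eps^{4/3}\})$ & $\Theta(Q(b,\nu,\eps))$\\
\bottomrule
\end{tabular}
\end{table}

The lower bound method also applies to the second problem of~\cite{LWL}. For it, that paper proved the upper bound $O(n^{k/2}/\eps)$ and, for $k>2$, the lower bound $\Omega(n^{(k-1)/3}/\eps^{2/3})$. At high precision we narrow the gap to $\sqrt n$.

\begin{theorem}[Lower Bound for $k$-Wise Uniformity Testing]\label{thm:kwise}
Let $k\ge1$ be a constant, $n\ge k$ and $0<\eps\le n^{-(k+1)/2}/12800$. Then $k$-wise uniformity testing requires $\Omega(n^{(k-1)/2}/\eps)$ queries.
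\end{theorem}

\subsection{Techniques}

The tester of~\cite{LWL} stores $\|p-q\|_2$ in an amplitude. We store $\Delta=\|p-q\|_2^2$ in a phase, by two different circuits, one for each branch of the minimum in $Q$.

The first circuit applies the phase $\ee^{\ii\langle x,w\rangle}$ to a superposition of vectors $x$, where $w$ is proportional to $p-q$. Following this by a Fourier transform is the basis of Jordan's gradient algorithm~\cite{Jordan} and of multivariate mean estimation~\cite{CHJ,Tang}. Those algorithms then measure in order to learn $w$. We instead perform the pair of operations four times. The register returns to its initial state and acquires the phase $\|w\|_2^2$. This is the geometric phase of a closed loop of displacements, familiar from ion-trap gates~\cite{SM} and quantum metrology~\cite{ZYC}. Our observation is that the mean estimator of Kothari and O'Donnell~\cite{KO} implements the loop at a query cost independent of $n$.

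The second circuit applies the generalized Grover operator of~\cite{KO} to a collision statistic of $m$ samples held in superposition. Reflecting about such a state with about $\sqrt m$ queries is the idea behind quantum walk search~\cite{Ambainis,MNRS}. The statistic involves only two samples at a time, so we need the reflection only on a subspace where it can be made exact. This avoids logarithmic losses.

For the lower bound, the term $\sqrt b/(\nu\eps)$ comes from the Hellinger distance argument of Belovs~\cite{Belovs}, as in~\cite{LWL}. For the other term we use perturbations in the style of Paninski~\cite{Paninski} and increase their size continuously. We purify the random input, as in Zhandry's recording method~\cite{Zhandry}, and bound the second derivatives of the acceptance probability through a double commutator. A different continuous hybrid argument, based on polynomials, was given by Kayal \textit{et al.}~\cite{KMSS}.

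\subsection{Related Works}

\paragraph{Quantum distribution testing}
The subject began with Bravyi \textit{et al.}~\cite{BHH} and Chakraborty \textit{et al.}~\cite{CFMW}. Apart from~\cite{LWL}, the closest work is by Canonne, Kothari and O'Donnell~\cite{CKO}. They test identity to a \emph{known} distribution in $\ell^1$-distance with $O(\min\{n^{1/3}/\eps^{4/3},\sqrt n/\eps\})$ queries, with constant-factor tolerance in $\chi^2$-divergence under additional conditions. Corollary~\ref{cor:plain} gives this rate for two unknown distributions if one has norm $O(1/\sqrt n)$. At $\nu=1$, Theorem~\ref{thm:lower} is the $\ell^2$ form of the lower bound conjectured in~\cite{CKO}. A term of the same shape appears, up to logarithms, in Xiong's independence tester~\cite{Xiong}, which also uses signed samples. Liu and Wang~\cite{LW} showed that, without a norm bound, $\ell^2$-closeness testing with error probability $\delta$ takes $\Theta(\log(1/\delta)/\eps)$ queries.

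\paragraph{Quantum collision statistics}
Quantum walks were used to count collisions in strings by Le Gall and Ng~\cite{LN} and by Arunachalam \textit{et al.}~\cite{ACG}. Estimating $\|p\|_2^2$ for a single distribution is a case of R\'enyi entropy estimation, for which see~\cite{LiWu,XGL,Xiong2}. We need only a constant-factor estimate of the norm, and we derive it from our second circuit.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\ket0$ for the all-zero state of any collection of registers. Hidden constants are absolute, except that they depend on $k$ for $k$-wise uniformity testing.

\subsection{Quantum Subroutines}

\begin{theorem}[Mean Estimation~\cite{KO}; see also {\cite[Theorem 3.1]{CKO}}]\label{thm:KO}
Let $Y$ be a known real function of the outcome of a distribution given by an oracle. For every integer $t\ge1$ and $\delta\in(0,1/3]$, there is a quantum algorithm with $O(t\log(1/\delta))$ queries whose output $\hat y$ satisfies $|\hat y-\E Y|\le\sqrt{\Var Y}/t$ with probability at least $1-\delta$. No bound on the variance has to be supplied.
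\end{theorem}

\begin{theorem}[Exact Search~\cite{BHMT}]\label{thm:search}
For $1\le k\le m$, there is a quantum circuit with $O(\sqrt{m/k})$ queries to $z\in\{0,1\}^m$ that, whenever $z$ has Hamming weight $k$, outputs with certainty an index $l$ with $z_l=1$.
\end{theorem}

We also use two forms of the Hadamard test, each with one controlled application of a unitary $W$. The first outputs a bit that equals $1$ with probability $\|W\ket0-\ket0\|^2/4$. The second outputs a sign with mean $\operatorname{Im}\bra0W\ket0$.

\section{Quantum Complexity of Tolerant $\ell^2$-Closeness Testing}

\subsection{Quantum Upper Bounds}

Put
\[
\mu=p-q,\qquad \Delta=\|\mu\|_2^2\in[0,2],\qquad v=\Big(\sum_i(p_i+q_i)\mu_i^2\Big)^{1/2}.
\]
A \emph{signed sample} is a pair $(i,s)$ that equals $(i,+1)$ with probability $p_i/2$ and $(i,-1)$ with probability $q_i/2$. One controlled query to each of $U_p$ and $U_q$ gives an oracle for it. We begin with the first phase circuit.

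\begin{lemma}\label{lem:loop}
Given $\eta\in(0,1]$ and $V\ge0$, one can construct a circuit $W$ with $O(\eta^{-1/2}+V/\eta)$ queries such that, if $v\le V$, then
\[
\big\|W\ket0-\ee^{\ii\Delta/\eta}\ket0\big\|\le1/8.
\]
\end{lemma}

\begin{proof}
Let $\kappa=\eta^{-1/2}$. Let $K\ge3$ be an odd integer, to be chosen large in terms of $n$ and $\eta$. Put $N=K^2$ and $h=\sqrt{2\pi}/K$, and let $\Lambda=h\mathbb Z/Nh\mathbb Z$. Since $Nh^2=2\pi$, the number $\ee^{\ii xy}$ is well defined for $x,y\in\Lambda$. When an element of $\Lambda$ is used as a real number, we take its representative of least absolute value.

\textbf{The ideal circuit.} Let $w\in(h\mathbb Z)^n$ be $\kappa\mu$ with each coordinate rounded toward zero. On a register with basis $\Lambda^n$, define
\[
Z\ket x=\ee^{\ii\langle x,w\rangle}\ket x,\qquad
F\ket x=N^{-n/2}\sum_y\ee^{-\ii\langle x,y\rangle}\ket y.
\]
The operator $FZ$ is $F$ followed by translation by $w$. Orthogonality of characters gives $(FZ)^2\ket x=\ee^{\ii\langle x,w\rangle}\ket{w-x}$. Applying this twice,
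\begin{equation}\label{eq:loop}
(FZ)^4=\ee^{\ii\|w\|_2^2}I.
\end{equation}

\textbf{The initial state.} Let $\ket\omega$ be the unit vector on $\Lambda$ whose amplitude at $jh$ is proportional to $\max\{K-|j|,0\}$. Let $\ket{\varphi_0}=\ket\omega^{\otimes n}$, and let $X$ and $X'$ be the outcomes of measuring $\ket{\varphi_0}$ and $F\ket{\varphi_0}$. Then $X_i^2\le K^2h^2=2\pi$. If $S$ denotes translation by $h$, then
\[
\E|\ee^{\ii hX_i'}-1|^2=\|S\ket\omega-\ket\omega\|^2=\frac{2K}{(2K^3+K)/3}\le\frac3{K^2}.
\]
We have $|hX_i'|\le\pi$, and $|\ee^{\ii a}-1|\ge2|a|/\pi$ for $|a|\le\pi$. Hence $\E (X_i')^2\le3\pi/8\le2\pi$.

Let $\ket{\varphi_k}=(FZ)^k\ket{\varphi_0}$. For $k=0,1,2,3$, the outcome $x$ of measuring $\ket{\varphi_k}$ is distributed in $\Lambda^n$ as $X$, $X'+w$, $w-X$ and $-X'$, respectively. Passing to the least representative cannot increase an absolute value. So in all four cases
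\begin{equation}\label{eq:moment}
\E x_i^2\le4\pi+2\kappa^2\mu_i^2.
\end{equation}

\textbf{Implementing $Z$.} For $x\in\Lambda^n$, consider the function $Y_x(i,s)=2\kappa sx_i$ of a signed sample. It satisfies
\[
\E Y_x=\langle x,\kappa\mu\rangle,\qquad \E Y_x^2=2\kappa^2\sum_i(p_i+q_i)x_i^2.
\]
Define $\widetilde Z$ as follows. Controlled on $x$, run the algorithm of Theorem~\ref{thm:KO} for $Y_x$ on a work register, with parameters $t,\delta$ and all measurements deferred. Multiply by $\ee^{\ii\hat y}$, and run the algorithm backwards. After padding with controlled queries, only the query-free gates depend on $x$. Thus $\widetilde Z$ uses $O(t\log(1/\delta))$ queries. For each $x$,
\begin{align*}
\big\|(\widetilde Z-Z\otimes I)\ket x\ket0\big\|^2
&=\E\big|\ee^{\ii\hat y}-\ee^{\ii\langle x,w\rangle}\big|^2\\
&\le\frac{2\E Y_x^2}{t^2}+2\langle x,\kappa\mu-w\rangle^2+4\delta\\
&\le\frac{4\kappa^2}{t^2}\sum_i(p_i+q_i)x_i^2+2nh^2\|x\|_2^2+4\delta.
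\end{align*}
The error vectors for different $x$ are orthogonal. Averaging with \eqref{eq:moment} gives, for $k=0,1,2,3$,
\[
\big\|(\widetilde Z-Z\otimes I)\ket{\varphi_k}\ket0\big\|^2
\le\frac{32\pi\kappa^2+8\kappa^4v^2}{t^2}+2nh^2(4\pi n+4\kappa^2)+4\delta.
\]
Take $t=\lceil C(\kappa+\kappa^2V)\rceil$ for a large constant $C$, take $\delta$ to be a small constant, and take $K$ large. Then the right side is at most $40^{-2}$. Replacing the four copies of $Z$ in \eqref{eq:loop} one at a time yields
\[
\big\|(F\widetilde Z)^4\ket{\varphi_0}\ket0-\ee^{\ii\|w\|_2^2}\ket{\varphi_0}\ket0\big\|\le1/10.
\]
Finally, $0\le\kappa^2\Delta-\|w\|_2^2\le2\kappa h\|\mu\|_1\le4\kappa h\le1/40$ for large $K$. Let $W$ be $(F\widetilde Z)^4$ conjugated by the preparation of $\ket{\varphi_0}$. It uses $O(t)$ queries, whatever the value of $K$.
\end{proof}

The second phase circuit works for the mean of any symmetric function of two samples.

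\begin{lemma}\label{lem:pairs}
Let $X,X'$ be independent samples from a distribution given by an oracle, and let $g$ be a known symmetric real function. Put
\[
\theta=\E g(X,X'),\qquad \sigma_1^2=\Var\E[g(X,X')\mid X],\qquad \sigma_2^2=\Var g(X,X').
\]
For every integer $t\ge2$, one can construct a circuit $W$ with $O(t^2)$ queries such that, if $|\theta|\le1$, then
\[
\big\|W\ket0-\ee^{\ii\theta}\ket0\big\|\le\frac{2|\theta|}t+\frac{4\sigma_1}{t^2}+\frac{4\sigma_2}{t^3}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the oracle. Put $\ket\psi=U\ket0$, $m=t^2$ and $\ket\Psi=\ket\psi^{\otimes m}$. Let $Y$ be the diagonal operator that multiplies a basis state with labels $x_1,\dots,x_m$ by
\[
\frac1{2t}\binom m2^{-1}\sum_{l<l'}g(x_l,x_{l'}).
\]
For independent labels, two summands have covariance $0$, $\sigma_1^2$ or $\sigma_2^2$ according as they share zero, one or two indices. The average of the summands therefore has variance
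\[
\frac{4(m-2)\sigma_1^2+2\sigma_2^2}{m(m-1)}\le\frac{4\sigma_1^2}m+\frac{4\sigma_2^2}{m^2}.
\]
Consequently
\begin{equation}\label{eq:tau}
y:=\bra\Psi Y\ket\Psi=\frac\theta{2t},\qquad
|y|\le\tau:=\|Y\ket\Psi\|\le\frac{|\theta|}{2t}+\frac{\sigma_1}{t^2}+\frac{\sigma_2}{t^3}.
\end{equation}

\textbf{The reflection.} Decompose the space of the $m$ registers as $\bigoplus_{z\in\{0,1\}^m}\mathcal H_z$. In $\mathcal H_z$, register $l$ is parallel to $\ket\psi$ if $z_l=0$ and orthogonal to it if $z_l=1$. Then $\mathcal H_0$ is spanned by $\ket\Psi$. Each summand of $Y$ acts on two registers, so $Y\ket\Psi\in\bigoplus_{|z|\le2}\mathcal H_z$.

A coherent query to $z$ costs two oracle queries. Swap register $l$ into a fixed position and apply $U^\dagger$. Flip the answer bit if that register is nonzero. Then apply $U$ and swap back.

Run the circuits of Theorem~\ref{thm:search} for $k=1$ and $k=2$ on separate ancillas, and query $z$ at both outputs. Change the sign if either answer is $1$, and undo the computation. This unitary $\mathcal R$ uses $O(\sqrt m)$ queries. With its ancillas in $\ket0$, it acts exactly as $+1$ on $\mathcal H_0$ and as $-1$ on $\mathcal H_z$ for $|z|\in\{1,2\}$. We omit these ancillas from the notation.

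\textbf{An approximate eigenvector.} As in~\cite{KO}, consider the unitary $G=\mathcal R(I+\ii Y)(I-\ii Y)^{-1}$ and the vector $\ket\chi=(I-\ii Y)\ket\Psi$. Only the factor $\mathcal R$ uses queries. We have $\|\ket\chi-\ket\Psi\|=\tau$ and
\[
G\ket\chi=\mathcal R(I+\ii Y)\ket\Psi=(1+\ii y)\ket\Psi-\ii(Y-y)\ket\Psi=\ket\chi+2\ii y\ket\Psi.
\]
It follows that
\[
(G-\ee^{2\ii y})\ket\chi=(1+2\ii y-\ee^{2\ii y})\ket\Psi+(1-\ee^{2\ii y})(\ket\chi-\ket\Psi),
\]
which has norm at most $2y^2+2|y|\tau\le4|y|\tau$. Telescoping gives $\|(G^t-\ee^{\ii\theta})\ket\chi\|\le4t|y|\tau\le2\tau$. Hence $\|(G^t-\ee^{\ii\theta})\ket\Psi\|\le4\tau$.

Let $W=(U^\dagger)^{\otimes m}G^tU^{\otimes m}$. The error bound follows from \eqref{eq:tau}, and the number of queries is $2m+O(t\sqrt m)=O(t^2)$.
\end{proof}

Either circuit can be used to halve the uncertainty about $\Delta$.

\begin{lemma}\label{lem:refine}
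For $c\in\mathbb R$, $\eta\in(0,1]$, $B,R>0$ and $\delta\in(0,1/3]$, there is an algorithm $\alg{Refine}(c,\eta,B,R,\delta)$ that always uses
\[
O\left(\Big(1+\frac{\sqrt B\,R}\eta+\min\big\{\eta^{-1/2},(B/\eta)^{2/3}\big\}\Big)\log\frac1\delta\right)
\]
queries and has the following guarantee. If $|\Delta-c|\le\eta$, $\Delta\le R^2$ and $\|p\|_2,\|q\|_2\le B$, then its output $c'$ satisfies $|\Delta-c'|\le\eta/2$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\theta=(\Delta-c)/\eta\in[-1,1]$. Since $p_i+q_i\le2B$, we have $v\le V:=\sqrt{2B}\,R$. There are two ways to obtain a circuit $W$ with $\|W\ket0-\ee^{\ii\theta}\ket0\|\le1/8$.
\begin{itemize}
\item Multiply the circuit of Lemma~\ref{lem:loop} by $\ee^{-\ii c/\eta}$. This costs $O(\eta^{-1/2}+V/\eta)$ queries.
\item Apply Lemma~\ref{lem:pairs} to signed samples, with $g((i,s),(i',s'))=(4ss'\mathbf 1[i=i']-c)/\eta$. The conditional mean given $(i,s)$ is $(2s\mu_i-c)/\eta$, so the mean is $\theta$. Moreover $\sigma_1\le\sqrt2\,v/\eta$ and $\sigma_2\le2\|p+q\|_2/\eta\le4B/\eta$. Thus $t^2=O(1+V/\eta+(B/\eta)^{2/3})$ suffices.
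\end{itemize}
Use the cheaper circuit. By Hoeffding's inequality, the average of $O(\log(1/\delta))$ Hadamard tests of the second form is within $1/4$ of $\sin\theta$ with probability at least $1-\delta$. Clip the average to $[-\sin1,\sin1]$, and let $\hat\theta$ be its arcsine. As $\cos1>1/2$, we get $|\hat\theta-\theta|\le1/2$. Output $c'=c+\eta\hat\theta$.
\end{proof}

The next lemma removes the need to know $b$.

\begin{lemma}\label{lem:norm}
There is an algorithm $\alg{Norm}(\eps)$ that always returns a number $\hat b\in[\eps,1]$ after $O(\hat b^{-2/3})$ queries. With probability at least $0.97$ we have $b\le\hat b\le512b$, where $b$ is as in Theorem~\ref{thm:upper}.
\end{lemma}

\begin{proof}
For $r\in\{p,q\}$ and $\beta\in(0,1]$, apply Lemma~\ref{lem:pairs} to $r$ with $g(i,i')=\mathbf 1[i=i']/\beta^2$ and $t=\lceil30\beta^{-1/3}\rceil$. A \emph{trial} at level $\beta$ is a Hadamard test of the first form on this circuit.

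Suppose that $\rho:=\|r\|_2/\beta\le1$. Then $\theta=\rho^2$, $\sigma_1^2\le\|r\|_3^3/\beta^4\le\rho^3/\beta$ and $\sigma_2\le\rho/\beta$. The error in Lemma~\ref{lem:pairs} is therefore at most $\rho/10$. So a trial gives $1$ with probability at most $(\rho^2+\rho/10)^2/4\le\rho^2$. If also $\rho>1/2$, this probability is at least $(2\sin\frac18-\frac1{10})^2/4>1/200$.

The algorithm visits the levels $\beta=1,\frac12,\frac14,\dots$ in order. At each level it runs $1000$ trials for each distribution not yet flagged, and flags that distribution if some trial gives $1$. It then returns $\hat b=\beta$ if both are flagged or if $\beta<2\eps$. Thus $\hat b\in[\eps,1]$, and the costs form a geometric series with sum $O(\hat b^{-2/3})$.

Let $\beta_r$ be the level in $[\|r\|_2,2\|r\|_2)$. If $r$ is tried at that level, it stays unflagged with probability at most $\ee^{-5}<0.01$. So, with probability at least $0.98$, the algorithm does not go below $\min\{\beta_p,\beta_q\}$, and then $\hat b\ge b$.

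If $\hat b>512b$, then the distribution $r$ of smaller norm was flagged at a level above $512\|r\|_2$. This has probability at most $1000\cdot512^{-2}\sum_{j\ge0}4^{-j}<0.01$.
\end{proof}

Algorithm~\ref{alg:main} puts these pieces together.

\begin{algorithm}[htb]
\caption{Norm-dependent tolerant $\ell^2$-closeness tester.}\label{alg:main}
\begin{algorithmic}[1]
\Require Oracles $U_p$ and $U_q$, $\nu\in(0,1]$ and $\eps\in(0,1)$.
\Ensure \textbf{CLOSE} if $\|p-q\|_2\le(1-\nu)\eps$, and \textbf{FAR} if $\|p-q\|_2\ge\eps$.
\State $\hat b\gets\alg{Norm}(\eps)$, \ $c_0\gets1$, \ $J\gets\lceil\log_2(4/(\nu\eps^2))\rceil$;
\For{$j=0,1,\dots,J$}
\State $\eta_j\gets2^{-j}$, \ $R_j\gets\sqrt{\eps^2+2\eta_j}$, \ $B_j\gets\hat b+R_j$;
\State \textbf{if} $c_j-\eta_j>(1-\nu)^2\eps^2$ \textbf{then} return \textbf{FAR};\label{line:far}
\State \textbf{if} $j=J$ \textbf{then} return \textbf{CLOSE};
\State $c_{j+1}\gets\alg{Refine}(c_j,\eta_j,B_j,R_j,2^{j-J}/100)$;
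\EndFor
\end{algorithmic}
\end{algorithm}

\begin{restated}[Restatement of Theorem~\ref{thm:upper}]
Algorithm~\ref{alg:main} always uses $O(1/(\nu\eps))$ queries. With probability at least $0.9$, it is correct and uses $O(Q(b,\nu,\eps))$ queries.
\end{restated}

\begin{proof}
Condition on $b\le\hat b\le512b$. We maintain the invariant $|\Delta-c_j|\le\eta_j$, which holds for $j=0$. Suppose that it holds in round $j$ and that line~\ref{line:far} does not return. Then
\begin{equation}\label{eq:radius}
\Delta\le(1-\nu)^2\eps^2+2\eta_j\le R_j^2.
\end{equation}
By the triangle inequality, both $\|p\|_2$ and $\|q\|_2$ are at most $\hat b+\sqrt\Delta\le B_j$. So Lemma~\ref{lem:refine} applies. By a union bound, the invariant holds throughout except with probability $0.01$.

Assume that it does. If the answer is \textbf{FAR}, then $\Delta>(1-\nu)^2\eps^2$. If the answer is \textbf{CLOSE}, then \eqref{eq:radius} gives $\Delta\le(1-\nu)\eps^2+\nu\eps^2/2<\eps^2$. In both cases the answer is correct under the promise. The total failure probability is at most $0.04$.

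\textbf{Complexity.} The following count holds for every value $\hat b\in[\eps,1]$. We have $\eta_J\ge\nu\eps^2/8$, $R_J\le2\eps$ and $B_J\le3\hat b$. For $j=J-k$,
\[
\eta_j=2^k\eta_J,\qquad R_j\le2^{k/2}R_J,\qquad B_j\le2^{k/2}B_J.
\]
Hence $\sqrt{B_j}R_j/\eta_j$, $\eta_j^{-1/2}$ and $(B_j/\eta_j)^{2/3}$ are each at most $2^{-k/4}$ times their values at $j=J$. The additive $1$ in Lemma~\ref{lem:refine} can be dropped, since $\sqrt{B_j}R_j/\eta_j\ge\eta_j^{-1/4}\ge1$. The loop therefore costs
\[
\sum_{k\ge1}O\big(k\,2^{-k/4}\,Q(\hat b,\nu,\eps)\big)=O(Q(\hat b,\nu,\eps)).
\]
The call to $\alg{Norm}$ is within this bound, because $\hat b^{-2/3}\le\min\{1/\eps,(\hat b/\eps^2)^{2/3}\}$. Finally, $Q(\hat b,\nu,\eps)\le2/(\nu\eps)$ always, and $Q(\hat b,\nu,\eps)=O(Q(b,\nu,\eps))$ when $\hat b\le512b$.
\end{proof}

\subsection{Quantum Lower Bounds}

We first record the standard hybrid bound in Hellinger distance (cf.~\cite{Belovs}).

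\begin{lemma}\label{lem:rotate}
Let $r,r'$ be distributions on $\Sigma$, and let $U$ be an oracle for $r$ with $\dim A\ge|\Sigma|$. There is an oracle $U'$ for $r'$ such that the acceptance probabilities of any $T$-query algorithm on $U$ and $U'$ differ by at most $2T\|\sqrt r-\sqrt{r'}\|_2$.
\end{lemma}

\begin{proof}
Write $U\ket0=\sum_i\sqrt{r_i}\ket{\phi_i}\ket i$ with an orthonormal family indexed by all of $\Sigma$. Let $U'$ be $U$ followed by the plane rotation that takes this state to $\sum_i\sqrt{r_i'}\ket{\phi_i}\ket i$. Then $\|U-U'\|=\|\sqrt r-\sqrt{r'}\|_2$, and the two final states are at distance at most $T\|U-U'\|$.
\end{proof}

The main estimate concerns algorithms that query a string $x\in\Sigma^L$. Here a query is any unitary $\sum_l\ket l\bra l\otimes M_{x_l}$, where the unitaries $(M_y)_{y\in\Sigma}$ do not depend on $x$ but may vary between queries. This includes inverse and controlled queries.

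\begin{lemma}\label{lem:second}
Let $r$ be a distribution on $\Sigma$ and let $D\ge1$. Let $g_1,\dots,g_d\colon\Sigma\to\mathbb R$ satisfy
\[
\E_rg_j=0,\qquad \big(\E_r[g_jg_k]\big)_{j,k}\preceq I,\qquad \sum_jg_j(y)^2\le D\quad\text{for all }y\in\Sigma.
\]
If $f(x)$ is the acceptance probability of a $T$-query algorithm on $x\in\Sigma^L$, then
\[
\Big|\E_{x\sim r^{\otimes L}}\Big[f(x)\sum_j\sum_{l\ne l'}g_j(x_l)g_j(x_{l'})\Big]\Big|\le52T^2+17\sqrt D\,T^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $\ket e=\sum_y\sqrt{r_y}\ket y$ and $P=\ket e\bra e$. View $g_j$ as a diagonal operator on $\mathbb C^\Sigma$, so that $Pg_jP=0$. Define
\[
a_j=Pg_j,\qquad c_j=(I-P)g_j(I-P)=g_j-a_j-a_j^\dagger.
\]
The hypotheses give
\begin{equation}\label{eq:facts}
a_j\ket e=c_j\ket e=0,\qquad a_j^2=0,\qquad \sum_ja_j^\dagger a_j\preceq I,\qquad \sum_jc_j^2\preceq DI.
\end{equation}
The third relation holds because $\sum_jg_j\ket e\bra eg_j$ has the same nonzero eigenvalues as the Gram matrix of the vectors $g_j\ket e$.

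Store $x$ in $L$ additional registers, and start in the state $\xi_0=\ket0\ket e^{\otimes L}$. A query becomes $O=\sum_l\ket l\bra l\otimes O_l$. Among the input registers, $O_l$ involves only the $l$-th, and it is block diagonal in that register's standard basis.

Let $A_j$ and $C_j$ be the sums of $a_j$ and of $c_j$ over the $L$ input registers. They annihilate $\xi_0$ and commute with all query-free gates. The operator $A_j+A_j^\dagger+C_j$ is multiplication by $\sum_lg_j(x_l)$, so it commutes with the queries as well. For a family of vectors we write $\|(u_j)\|=(\sum_j\|u_j\|^2)^{1/2}$.

\textbf{Step 1: growth of $A_j$ and $C_j$.} We claim that any state $\xi$ reached from $\xi_0$ with $t$ queries satisfies
\begin{equation}\label{eq:growth}
\|(A_j\xi)\|\le2t,\qquad \|(C_j\xi)\|\le4t+3\sqrt{Dt}.
\end{equation}
On the block with query index $l$, let $a_j$, $c_j$, $g_j$ and $P$ act on input register $l$. On this block $[A_j,O]=[a_j,O_l]$. By \eqref{eq:facts}, every vector $\xi$ satisfies
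\begin{equation}\label{eq:comm}
\|([A_j,O]\xi)\|\le2\|\xi\|.
\end{equation}
The first bound in \eqref{eq:growth} follows by induction.

For the second, let $\chi$ be the component of $\xi$ in block $l$. Write $C_j=c_j+C_j'$, where $C_j'$ acts on the other input registers. Then
\[
\|(C_j\chi)\|^2=\|(c_j\chi)\|^2+\|(C_j'\chi)\|^2+2\sum_j\langle C_j'\chi,c_j\chi\rangle.
\]
Replace $\chi$ by $O_l\chi$. The first term grows by at most $D\|\chi\|^2$, and the second is unchanged. For the third, put $k_j=O_l^\dagger a_jO_l-a_j$, so that $\|(k_j\chi)\|\le2\|\chi\|$. Since $g_j$ commutes with $O_l$, we have $O_l^\dagger c_jO_l-c_j=-k_j-k_j^\dagger$. The operator $C_j'$ is Hermitian and commutes with $k_j$. So the third term changes by
\[
-4\operatorname{Re}\sum_j\langle C_j'\chi,k_j\chi\rangle\le8\|\chi\|\,\|(C_j'\chi)\|\le8\|\chi\|\,\|(C_j\chi)\|+8\sqrt D\,\|\chi\|^2.
\]
Sum over $l$ and use the Cauchy--Schwarz inequality. With $\beta=\|(C_j\xi)\|$ we obtain
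\[
\|(C_jO\xi)\|^2\le\beta^2+8\beta+9D\le(\beta+4)^2+9D.
\]
The second bound in \eqref{eq:growth} now follows by induction.

\textbf{Step 2: a double commutator.} Let $M$ be the unitary of the algorithm and $\Pi$ its accepting projector. The circuit $W=M^\dagger(2\Pi-I)M$ makes $2T$ queries, and on input $x$ it has $\bra0W\ket0=2f(x)-1$. By \eqref{eq:facts}, $(A_j^\dagger)^2\xi_0$ is $\xi_0$ multiplied by the function $\sum_{l\ne l'}g_j(x_l)g_j(x_{l'})$, which has mean zero. Let $\mathcal E$ be the expectation in the lemma, and write $\delta_j(X)=[A_j,X]$. Since $A_j\xi_0=0$,
\[
2\mathcal E=\sum_j\langle\xi_0,A_j^2W\xi_0\rangle=\sum_j\langle\xi_0,\delta_j^2(W)\xi_0\rangle.
\]
Split the circuit at its $s$-th query as $W=W_{>s}O^{(s)}W_{<s}$. The Leibniz rule gives
\begin{equation}\label{eq:leibniz}
\delta_j^2(W)=\sum_{s=1}^{2T}W_{>s}\,\delta_j^2(O^{(s)})\,W_{<s}+2\sum_{s=1}^{2T}\delta_j(W_{>s})\,\delta_j(O^{(s)})\,W_{<s}.
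\end{equation}
For the first sum, on block $l$ we have $\delta_j^2(O)=-2a_jO_la_j=-2PO_la_j^\dagger a_j$. Hence $\|\sum_j\delta_j^2(O)\|\le2$.

For the second sum, we use that $A_j+A_j^\dagger+C_j$ commutes with $W_{>s}^\dagger$. This gives
\[
\delta_j(W_{>s})^\dagger\xi_0=-[A_j^\dagger,W_{>s}^\dagger]\xi_0=[A_j+C_j,W_{>s}^\dagger]\xi_0=(A_j+C_j)W_{>s}^\dagger\xi_0.
\]
The circuit $W_{>s}^\dagger$ has at most $2T$ queries, so by \eqref{eq:growth} this family has norm at most $12T+3\sqrt{2DT}$. By \eqref{eq:comm}, the family $(\delta_j(O^{(s)})W_{<s}\xi_0)$ has norm at most $2$. Applying the Cauchy--Schwarz inequality in \eqref{eq:leibniz},
\[
2|\mathcal E|\le4T+8T\big(12T+3\sqrt{2DT}\big),
\]
which proves the lemma.
\end{proof}

Lemma~\ref{lem:second} implies that random perturbations of the uniform distribution are hard to detect.

\begin{lemma}\label{lem:perturb}
Let $u$ be the uniform distribution on $\Sigma$. Let $\psi_1,\dots,\psi_d$ be real functions that are orthonormal and have mean zero under $u$, with $\sum_j\psi_j^2\le d$ pointwise. Let $\gamma>0$ satisfy $\gamma\sum_j|\psi_j|\le1/2$ pointwise, and put
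\[
r_\theta=u\cdot\Big(1+\sum_j\theta_j\psi_j\Big).
\]
Suppose that a $T$-query algorithm accepts every oracle for $u$ with probability at least $2/3$. Suppose also that, for at least $80\%$ of $\theta\in[-\gamma,\gamma]^d$, it accepts every oracle for $r_\theta$ with probability at most $1/3$. Then
\[
T=\Omega\big(\min\{\gamma^{-1},(\gamma^4d)^{-1/3}\}\big).
\]
\end{lemma}

\begin{proof}
One query to $x\in\Sigma^L$ prepares $L^{-1/2}\sum_l\ket l\ket{x_l}$. This is an oracle for the empirical distribution $\hat r$ of $x$. Let $f(x)$ be the acceptance probability on this oracle, and let $\Phi(\theta)=\E_{x\sim r_\theta^{\otimes L}}f(x)$. We have
\[
\E\|\sqrt{\hat r}-\sqrt{r_\theta}\|_2^2\le\sum_y\frac{\E(\hat r(y)-r_\theta(y))^2}{r_\theta(y)}\le\frac{|\Sigma|}L.
\]
Take $L$ large. By Lemma~\ref{lem:rotate}, $\Phi(0)\ge2/3-0.05$, while $\Phi(\theta)\le1/3+0.05$ for at least $80\%$ of $\theta$. With $\zeta$ uniform on $[-1,1]^d$, it follows that
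\begin{equation}\label{eq:gap}
\Phi(0)-\E\Phi(\gamma\zeta)\ge0.1.
\end{equation}

Since $r_\theta$ is affine in $\theta$, the function $\Phi$ is a polynomial, and
\[
\partial_j^2\Phi(\theta)=\E_{x\sim r_\theta^{\otimes L}}\Big[f(x)\sum_{l\ne l'}s_j(x_l)s_j(x_{l'})\Big],\qquad s_j=\frac{\psi_j}{1+\sum_k\theta_k\psi_k}.
\]
Fix $\theta\in[-\gamma,\gamma]^d$ and weights $\lambda_j\in[0,1/2]$, and put $g_j=\sqrt{\lambda_j}\,s_j$. These functions have mean zero under $r_\theta$. The denominator of $s_j$ is at least $1/2$, so $\sum_jg_j^2\le2d$, and for every $\alpha\in\mathbb R^d$,
\[
\E_{r_\theta}\Big(\sum_j\alpha_jg_j\Big)^2\le2\,\E_u\Big(\sum_j\alpha_j\sqrt{\lambda_j}\,\psi_j\Big)^2\le\|\alpha\|_2^2.
\]
Lemma~\ref{lem:second} therefore gives $|\sum_j\lambda_j\partial_j^2\Phi(\theta)|\le H:=52T^2+17\sqrt{2d}\,T^{3/2}$.

Integration by parts in each $\zeta_j$ shows that
\[
\frac{\mathrm d}{\mathrm dt}\E\Phi(t\zeta)=\E\sum_j\zeta_j\,\partial_j\Phi(t\zeta)=t\,\E\sum_j\frac{1-\zeta_j^2}2\,\partial_j^2\Phi(t\zeta).
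\]
For $0\le t\le\gamma$, this is at most $tH$ in absolute value. So \eqref{eq:gap} forces $\gamma^2H/2\ge0.1$, which is the claimed bound.
\end{proof}

In both applications we use the following fact about a uniform $\zeta\in[-1,1]^d$:
\begin{equation}\label{eq:zeta}
\Pr\big[\|\zeta\|_2^2\ge d/800\big]\ge0.9.
\end{equation}
Indeed, the number of $j$ with $|\zeta_j|<1/20$ has mean $d/20$, so it exceeds $d/2$ with probability at most $0.1$.

\begin{restated}[Restatement of Theorem~\ref{thm:lower}]
For $b,\nu\in(0,1]$, $0<\eps\le b/300$ and $n\ge4/b^2$, tolerant $\ell^2$-closeness testing with known $q$ and $\|p\|_2,\|q\|_2\le b$ requires $T=\Omega(Q(b,\nu,\eps))$ queries.
\end{restated}

\begin{proof}
It is enough to prove a lower bound for each of the two terms of $Q$.

\textbf{The first term.} Let $q_1=q_2=b/4$, and spread the remaining mass evenly over the other $n-2\ge2/b^2$ elements. For $0\le t\le\eps$, let $p^{(t)}=q+\frac t{\sqrt2}(1,-1,0,\dots,0)$. Then $\|p^{(t)}-q\|_2=t$ and $\|p^{(t)}\|_2^2\le b^2/8+t^2+b^2/2\le b^2$. The first two entries of $p^{(t)}$ are at least $b/8$, so
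\[
\big\|\sqrt{p^{(\eps)}}-\sqrt{p^{((1-\nu)\eps)}}\big\|_2\le\nu\eps\sqrt{2/b}.
\]
The tester must distinguish these two distributions. Lemma~\ref{lem:rotate} gives $T=\Omega(\sqrt b/(\nu\eps))$.

\textbf{The second term.} Let $d=\lceil1/(2b^2)\rceil$, so that $d\le1/b^2$. On $\Sigma=[d]\times\{\pm1\}$, put $\psi_j(j',s)=\sqrt d\,s\,\mathbf 1[j'=j]$. Let $\gamma=114\sqrt\nu\,\eps$. Then $\gamma\sqrt d\le1/2$, so these functions satisfy the hypotheses of Lemma~\ref{lem:perturb}. Let $\theta^*$ have all coordinates equal to $\sqrt8(1-\nu)\eps$. Note that $\theta_j^*\sqrt d\le1/2$ as well.

Embed two disjoint copies of $\Sigma$ in $[n]$, and let $q$ be uniform on these $4d$ elements. Let $p_\theta$ equal $r_\theta/2$ on the first copy and $r_{\theta^*}/2$ on the second. Each entry of $p_\theta-q$ is at most $1/(8d)$ in absolute value. Hence
\[
\|q\|_2^2\le\|p_\theta\|_2^2=\frac1{4d}+\|p_\theta-q\|_2^2\le\frac5{16d}\le b^2.
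\]
A direct computation gives
\[
\|p_\theta-q\|_2^2=\frac{\|\theta^*\|_2^2+\|\theta\|_2^2}{8d}=(1-\nu)^2\eps^2+\frac{\|\theta\|_2^2}{8d}.
\]
Thus $\theta=0$ is a \textbf{CLOSE} instance. By \eqref{eq:zeta}, for at least $90\%$ of $\theta\in[-\gamma,\gamma]^d$ the last term is at least $\gamma^2/6400\ge2\nu\eps^2$, and then the instance is \textbf{FAR}.

One controlled query to an oracle for $r_\theta$ yields an oracle for $p_\theta$. Lemma~\ref{lem:perturb} and $d\le1/b^2$ now give
\[
T=\Omega\left(\min\left\{\frac1{\sqrt\nu\,\eps},\ \Big(\frac{b^2}{\nu^2\eps^4}\Big)^{1/3}\right\}\right).\qedhere
\]
\end{proof}

\paragraph{Discussion}
At $b=1$, Theorem~\ref{thm:lower} shows that the bound $O(1/(\nu\eps))$ of~\cite{LWL} cannot be improved in terms of $\nu$ and $\eps$ alone. For constant $\nu$, let $S=b/\eps^2$ be the classical sample complexity. The quantum complexity is then $\Theta(S^{2/3})$ for $\eps\ge b^2$, and $\Theta(1/\eps)$ below that threshold. Our optimality statement concerns the worst pair with a given norm bound; particular pairs may be easier.

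\section{Quantum Complexity of $k$-Wise Uniformity Testing}

We apply Lemma~\ref{lem:perturb} to the characters $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. As in Alon \textit{et al.}~\cite{AAKMRX}, distance from $k$-wise uniformity is certified by a low-degree polynomial with small maximum.

\begin{restated}[Restatement of Theorem~\ref{thm:kwise}]
For constant $k\ge1$, $n\ge k$ and $0<\eps\le n^{-(k+1)/2}/12800$, testing $k$-wise uniformity requires $\Omega(n^{(k-1)/2}/\eps)$ queries.
\end{restated}

\begin{proof}
Let $\Sigma=\{0,1\}^n$, and let the functions $\psi_j$ be the $d=\binom nk$ characters $\chi_S$ with $|S|=k$. Put $\gamma=6400\eps\sqrt{n/d}$. Then $\gamma d\le1/2$, as Lemma~\ref{lem:perturb} requires. The distribution $r_0=u$ is $k$-wise uniform.

For uniform $\zeta\in[-1,1]^d$, let $P_\zeta=\sum_S\zeta_S\chi_S$. By Hoeffding's inequality and a union bound, $\|P_\zeta\|_\infty\le4\sqrt{dn}$ except with probability $2^{n+1}\ee^{-8n}<0.01$. The mean of $P_\zeta$ is zero under every $k$-wise uniform distribution, and it is $\gamma\|\zeta\|_2^2$ under $r_{\gamma\zeta}$. By \eqref{eq:zeta}, with probability at least $0.89$ the total variation distance from $r_{\gamma\zeta}$ to every $k$-wise uniform distribution is at least
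\[
\frac{\gamma\|\zeta\|_2^2}{2\|P_\zeta\|_\infty}\ge\frac{\gamma d}{6400\sqrt{dn}}=\eps.
\]
So Lemma~\ref{lem:perturb} applies to any tester. Since $\gamma d\le1$, it gives $T=\Omega(1/\gamma)=\Omega(n^{(k-1)/2}/\eps)$.
\end{proof}

\section{Conclusion and Open Problems}

We have shown that tolerant $\ell^2$-closeness testing for distributions of norm at most $b$ has quantum query complexity $\Theta(Q(b,\nu,\eps))$ in the range of Theorem~\ref{thm:lower}, and that a single tester attains this bound without knowing $b$. This answers the question on norm dependence raised in~\cite{LWL}. The following questions remain.

\begin{itemize}
\item Our bounds count only queries, and the circuit of Lemma~\ref{lem:loop} uses $n$ registers. Can its query bound be attained with polylogarithmically many gates per query?
\item What is the optimal dependence on the error probability under a norm bound?
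\item Can the remaining factor $\sqrt n$ in Theorem~\ref{thm:kwise} be removed, and what is the complexity of $k$-wise uniformity testing for constant $\eps$?
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{AAKMRX} N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld and N. Xie. Testing $k$-wise and almost $k$-wise independence. STOC 2007.
\bibitem{Ambainis} A. Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM J. Comput.} 37, 2007.
\bibitem{ACG} S. Arunachalam, Y. Chen and A. S. Gilani. Quantum query complexity beyond the worst case. arXiv:2609.35580.
\bibitem{Belovs} A. Belovs. Quantum algorithms for classical probability distributions. ESA 2019.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem{BHH} S. Bravyi, A. W. Harrow and A. Hassidim. Quantum algorithms for testing properties of distributions. \emph{IEEE Trans. Inf. Theory} 57, 2011.
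\bibitem{CKO} C. L. Canonne, R. Kothari and R. O'Donnell. Uniformity testing when you have the source code. arXiv:2411.04972.
\bibitem{CFMW} S. Chakraborty, E. Fischer, A. Matsliah and R. de Wolf. New results on quantum property testing. FSTTCS 2010.
\bibitem{CDVV} S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA 2014.
\bibitem{CHJ} A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC 2022.
\bibitem{DK} I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. FOCS 2016.
\bibitem{GL} A. Gily\'en and T. Li. Distributional property testing in a quantum world. ITCS 2020.
\bibitem{Jordan} S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.} 95, 050501, 2005.
\bibitem{KMSS} C. Kayal, F. Magniez, S. Sen and D. Szab\'o. Quantum query lower bounds from classical moment matching. arXiv:2611.05117.
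\bibitem{KO} R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA 2023.
\bibitem{LN} F. Le Gall and I.-I. Ng. Quantum approximate counting for Markov chains and application to collision counting. arXiv:2204.02552.
\bibitem{LiWu} T. Li and X. Wu. Quantum query complexity of entropy estimation. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem{LW} C. Liu and Q. Wang. Quantum composite hypothesis testing with small error. arXiv:2611.39646.
\bibitem{LWL} J. Luo, Q. Wang and L. Li. Succinct quantum testers for closeness and $k$-wise uniformity of probability distributions. \emph{IEEE Trans. Inf. Theory} 70, 2024. arXiv:2304.12916.
\bibitem{MNRS} F. Magniez, A. Nayak, J. Roland and M. Santha. Search via quantum walk. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{Paninski} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inf. Theory} 54, 2008.
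\bibitem{SM} A. S{\o}rensen and K. M{\o}lmer. Entanglement and quantum computation with ions in thermal motion. \emph{Phys. Rev. A} 62, 022311, 2000.
\bibitem{Tang} L. Tang. More-efficient quantum multivariate mean value estimator from generalized Grover operator. arXiv:2504.06940.
\bibitem{Xiong} Z. Xiong. An efficient quantum algorithm for independence testing. arXiv:2611.36524.
\bibitem{Xiong2} Z. Xiong. A new quantum algorithm framework for integer order entropy estimation. arXiv:2611.25964.
\bibitem{XGL} Z. Xiong, C. Gao and L. Li. Towards quantum query-optimal R\'enyi entropy estimation. arXiv:2610.19936.
\bibitem{Zhandry} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
\bibitem{ZYC} X. Zhao, Y. Yang and G. Chiribella. Quantum metrology with indefinite causal order. \emph{Phys. Rev. Lett.} 124, 190503, 2020.
\end{thebibliography}

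\end{document}
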